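\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}

\title{Accurate Taylor Interpolation Implies Correlation Decay at Superlogarithmic Distances: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barvinok's interpolation method approximates the logarithm of a partition function by a Taylor polynomial. Gamarnik~\cite{Gam} studied its two standard forms, for the hard-core model and for graph homomorphisms. He showed that if the approximation is accurate at order $O(\log n)$ for a sequence of $n$-node graphs, under every pinning of the nodes, then Strong Spatial Mixing holds asymptotically at distances $\omega(\log n)$. The underlying theorem says that marginals computed from low-order Taylor polynomials are unaffected by a distant boundary condition.

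We give a short proof of this theorem, with a mismatch of orders in its printed statement corrected, and deduce the mixing result. Each layer of the graph between the set and the boundary receives its own interpolation variable. Setting any one of these variables to zero makes a certain $2\times2$ determinant of partition functions vanish, so the determinant is divisible by their product. The argument treats both interpolations alike and gives the optimal range of orders.
\end{abstract}

\section{Introduction}\label{section:intro}

The problem behind this paper is the deterministic approximation of a partition function $Z(G)$, such as the number of independent sets or of proper colorings of a graph $G$. Two general methods are in wide use. The correlation decay method of Weitz~\cite{Wei} and of Bandyopadhyay and Gamarnik~\cite{BG} relies on the weak influence of remote nodes on marginal probabilities. The interpolation method of Barvinok~\cite{Bar}, made to run in polynomial time on bounded degree graphs by Patel and Regts~\cite{PR}, views $Z(G)$ as the value of a polynomial at $z=1$ and truncates the Taylor series of its logarithm at $z=0$. Its accuracy comes from the absence of complex zeros.

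For lattice models, the link between zeros and correlations is classical; see Dobrushin and Shlosman~\cite{DS}. For general graphs, Gamarnik~\cite{Gam} introduced \emph{pseudo-marginals}, obtained by writing a marginal as a ratio of partition functions and replacing each by its order $m$ approximation. His main theorem states that the pseudo-marginal of a set $S$ does not change under a boundary condition at distance $R$, as long as $m$ is small enough compared with $R$. He treats the interpolation in the fugacity of the hard-core model (Type I) and the interpolation in the edge weights of a homomorphism model (Type II). It follows that if order $O(\log n)$ is accurate for a sequence of $n$-node graphs under all pinnings, then the sequence has asymptotic Strong Spatial Mixing (SSM) at distances $\omega(\log n)$.

We prove both statements from the definitions, as Theorem~\ref{theorem:main} and Corollary~\ref{coro:main}. The orders covered are $m\le R-1$ for Type II, compared with $R/2$ in~\cite{Gam}, and $m\le R$ for Type I when neither $S$ nor the boundary has a node pinned into the independent set. Such pins require a normalization and cost at most two orders. None of these ranges can be enlarged. The identity printed in~\cite{Gam} has different orders on its two sides, and is false in that form. We prove it with equal orders, which is how it is derived and used there.

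Several proofs of locality statements of this kind are known. The one in~\cite{Gam} follows~\cite{PR}: Newton's identities turn Taylor coefficients into combinations of induced subgraph counts, and disconnected subgraphs are shown not to contribute. Regts~\cite{Reg} uses the cluster expansion, together with a polymer representation for homomorphisms. He goes on to derive SSM with an exponential rate from zero-freeness on bounded degree graphs, a stronger conclusion which we do not reprove. Shao and Ye~\cite{SY} evaluate a $2\times 2$ determinant of pinned partition functions for two-spin systems on trees, and pass to general graphs through the self-avoiding walk tree. Shao and Shi~\cite{SS} observe that a divisibility relation can replace the exact formula, and prove such relations for a range of models by constructing a bijection. Locality can also be read off the recursions of Bencs and Regts~\cite{BR}. For the hard-core model this is a short induction on Weitz's recursion, while for homomorphisms it goes through a forest generating function. Closest to our argument is that of Harrow, Mehraban and Soleimanifar~\cite[Section 5]{HMS} for quantum systems. They give each interaction its own variable, and show by cases that a mixed derivative of a correlation function vanishes at the origin unless the interactions involved connect the two observables.

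We borrow the determinant and the aim of proving divisibility from~\cite{SY,SS}. The use of several variables, whose vanishing decouples the system, is found in~\cite{HMS} and is standard in cluster expansions. Our contribution is to use \emph{one variable for each distance layer} around $S$. A single vanishing variable then separates $S$ from the boundary, so the partition functions factor and the determinant is zero. Hence each of these variables divides the determinant, and this is the whole proof. No Taylor coefficient has to be described, and there are no connected subgraphs, recursions or bijections.

Section~\ref{section:model} defines the models, the interpolations and the pseudo-marginals. Section~\ref{section:main} states the theorem and derives the corollary from it. Section~\ref{section:prelim} records an elementary fact about polynomials, and Section~\ref{section:proof} proves the theorem.

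We end the introduction with notation. We write $[K]=\{1,\ldots,K\}$. Graphs are finite and simple. The distance from a node $u$ to a set $S$ is $d(u,S)$, possibly infinite, and $\partial B(S,R)=\{u:d(u,S)=R\}$. All references to statements in~\cite{Gam} are to the arXiv version of 2020.

\section{Graph homomorphisms and their interpolations}\label{section:model}

A \emph{decorated graph} $G$ is a graph $(V,E)$ with a non-negative vector $a^u\in\R_+^K$ on each node and a non-negative matrix $A^{(u,v)}\in\R_+^{K\times K}$ on each edge. Each edge is listed once, with a fixed orientation, and the matrices need not be symmetric. A coloring $\phi:V\to[K]$ has weight
\[
w(\phi)=\prod_{u\in V}a^u_{\phi(u)}\prod_{(u,v)\in E}A^{(u,v)}_{\phi(u),\phi(v)} .
\]
The partition function is $Z(G)=\sum_\phi w(\phi)$. When it is positive, the Gibbs measure is $\mu(\phi)=w(\phi)/Z(G)$.

A \emph{pinning} is a map $\eta:\Lambda\to[K]$ on a possibly empty set $\Lambda\subset V$. Let $Z(G_\eta)$ be the total weight of the colorings that extend $\eta$, and call $\eta$ \emph{feasible} if $Z(G_\eta)>0$. Two pinnings are \emph{compatible} if they agree wherever both are defined, so that their union is a pinning. If $\eta$ is feasible and $\sigma$ is compatible with it, the conditional probability that $\phi$ extends $\sigma$ is
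\begin{equation}\label{eq:mu}
\mu(\sigma\mid\eta)=\frac{Z(G_{\eta\cup\sigma})}{Z(G_\eta)} .
\end{equation}
For incompatible $\sigma$ this probability is zero.

\subsection{Examples}

The \emph{hard-core model} with fugacity $\lambda>0$ has $K=2$ and $a^u=(1,\lambda)$, and all edge weights equal $1$ except for $A^{(u,v)}_{2,2}=0$. Nodes of color $2$ are \emph{occupied} and the others are \emph{vacant}. Thus $Z(G)=\sum_I\lambda^{|I|}$, summed over the independent sets of $G$. We write $I_\eta=\eta^{-1}(2)$ for the set occupied by a pinning $\eta$. Proper colorings correspond to $a^u_i=1$ and $A^{(u,v)}_{i,k}=\mathbf 1(i\ne k)$. List-colorings and the Ising model are also special cases.

\subsection{Interpolation method}

Each interpolation assigns to a pinning $\eta:\Lambda\to[K]$ a polynomial $Z_\eta(z)$ with $Z_\eta(1)=Z(G_\eta)$.

The \emph{Type I} interpolation is defined for the hard-core model by
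\begin{equation}\label{eq:typeI}
Z_\eta(z)=\sum_{I\text{ independent},\ I\cap\Lambda=I_\eta}\lambda^{|I|}\prod_{u\in I\setminus I_\eta}z .
\end{equation}
That is, we replace $\lambda$ by $\lambda z$ and remove the common factor $z^{|I_\eta|}$. This removal is not made explicit in~\cite{Gam}. Without it, the logarithm has a Taylor series at $0$ only if $I_\eta=\emptyset$.

The \emph{Type II} interpolation is defined for every decorated graph. As in~\cite{Gam}, the pinning is first written into the edge weights. Let $\chi_u(i)=0$ if $u\in\Lambda$ and $i\ne\eta(u)$, and let $\chi_u(i)=1$ otherwise. Put $A^{\eta,(u,v)}_{i,k}=A^{(u,v)}_{i,k}\chi_u(i)\chi_v(k)$. Put $a^{\eta,u}_i=a^u_i\chi_u(i)$ if $u$ is isolated, and $a^{\eta,u}=a^u$ otherwise. Then
\begin{equation}\label{eq:typeII}
Z_\eta(z)=\sum_{\phi:V\to[K]}\ \prod_{u\in V}a^{\eta,u}_{\phi(u)}
\prod_{(u,v)\in E}\Bigl(1+z\bigl(A^{\eta,(u,v)}_{\phi(u),\phi(v)}-1\bigr)\Bigr).
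\end{equation}
The clause on isolated nodes, which have no edge to carry a pin, is absent from~\cite{Gam}. For feasible $\eta$ it only multiplies $Z_\eta$ by a positive constant, and the proof of Theorem~\ref{theorem:main} is valid with or without it.

Whenever $Z_\eta(0)>0$, we let $T_m(G_\eta,z)$ be the Taylor polynomial of order $m$ of $\log Z_\eta(z)$ at $z=0$, with the logarithm real at $0$. This includes every feasible $\eta$, since $Z_\eta(0)$ then equals $\lambda^{|I_\eta|}$ for Type I and $\prod_u\sum_i a_i^{\eta,u}>0$ for Type II.

\subsection{Pseudo-marginals}

Replacing both partition functions in~\eqref{eq:mu} by their approximations gives the pseudo-marginal
\begin{equation}\label{eq:nu}
\nu(\sigma,z,m\mid\eta)=\exp\bigl(T_m(G_{\eta\cup\sigma},z)-T_m(G_\eta,z)\bigr).
\end{equation}
It is defined when $Z_\eta(0)$ and $Z_{\eta\cup\sigma}(0)$ are positive. For $\sigma:S\to[K]$ this is the quantity denoted by $\nu(G,S,\sigma,z,m\mid\Lambda,\eta)$ in~\cite{Gam}. The empty pinning $\eta$ gives the unconditional pseudo-marginal.

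\section{Strong Spatial Mixing. Statement of the results}\label{section:main}

For a feasible pinning $\eta$, a set $S\subset V$ and an integer $R\ge1$, let
\[
\rho_R(G_\eta,S)=\max_{\sigma,\tau_1,\tau_2}\bigl|\mu(\sigma\mid\eta\cup\tau_1)-\mu(\sigma\mid\eta\cup\tau_2)\bigr| .
\]
The maximum is over all $\sigma:S\to[K]$ and all $\tau_1,\tau_2:\partial B(S,R)\to[K]$ for which the conditional probabilities exist, that is, for which $\eta\cup\tau_1$ and $\eta\cup\tau_2$ are feasible pinnings. A sequence $G_n$ has \emph{asymptotic SSM at distances $R_n$} if
\[
\lim_{n\to\infty}\ \max_{S\subset V(G_n),\ \eta\text{ feasible}}\rho_{R_n}(G_{n,\eta},S)=0 .
\]

The main theorem requires no assumption on degrees or on zeros.

\begin{theorem}\label{theorem:main}
Consider the Type I interpolation of a hard-core model or the Type II interpolation of a decorated graph. Let $R\ge1$, $S\subset V$, $\sigma:S\to[K]$ and $\tau:\partial B(S,R)\to[K]$, and let $\eta$ be a possibly empty pinning compatible with $\sigma$ and $\tau$. For Type I, let $\kappa\in\{0,1,2\}$ count how many of $\sigma,\tau$ occupy at least one node. For Type II, let $\kappa=1$. Then, whenever both sides are defined,
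\begin{equation}\label{eq:main}
\nu(\sigma,z,m\mid\eta\cup\tau)=\nu(\sigma,z,m\mid\eta)
\qquad\text{for all } z\in\C \text{ and } 0\le m\le R-\kappa .
\end{equation}
\end{theorem}

Let us compare this with~\cite[Theorem 3.1]{Gam}, in which $\eta$ is empty. That statement is printed with order $R/2$ on the left and order $R$ on the right. Its proof concerns equal orders, namely $R$ for Type I and $R/2$ for Type II. The Type II claim is contained in~\eqref{eq:main} because $\lfloor R/2\rfloor\le R-1$. The Type I claim is the case $\kappa=0$, the only case in which the pseudo-marginals exist without the normalization in~\eqref{eq:typeI}. With that normalization and $\kappa>0$, order $R$ has to be lowered to $R-\kappa$, which is still at least $\lfloor R/2\rfloor$ for $R\ge3$. The examples at the end of Section~\ref{section:proof} show that both corrections are necessary.

The consequence for true marginals is~\cite[Corollary 3.2]{Gam}.

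\begin{coro}\label{coro:main}
Let $G_n$ be decorated graphs on $n$ nodes with $Z(G_n)>0$, equipped with the Type I interpolation (for hard-core models) or the Type II interpolation. Suppose that for every $\epsilon\in(0,1)$ there is $c(\epsilon)>0$ such that, for all large $n$, all feasible pinnings $\eta$ of $G_n$ and all $m\ge c(\epsilon)\log n$,
\begin{equation}\label{eq:accuracy}
1-\epsilon\le\frac{\exp\bigl(T_m(G_{n,\eta},1)\bigr)}{Z(G_{n,\eta})}\le1+\epsilon .
\end{equation}
Then $G_n$ has asymptotic SSM at any distances $R_n=\omega(\log n)$.
\end{coro}

In~\cite{Gam} the hypothesis is stated along every sequence of pinnings $\eta_n$. This implies the form above, as one sees by choosing a violating pinning for each $n$ that has one. We assume~\eqref{eq:accuracy} only for feasible pinnings, since an exponential cannot approximate $0$ within a factor.

The hypothesis holds, for example, if for some fixed $b>1$ none of the polynomials $Z_\eta$ with $\eta$ feasible has a zero in the disc $|z|<b$. Indeed, $Z_\eta$ has at most $n^2$ roots $\zeta$, and expanding each $\log(1-z/\zeta)$ bounds the truncation error at $z=1$ by $n^2\sum_{k>m}b^{-k}$. This is the argument of~\cite[Lemma 2.2.1]{Bar}.

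\begin{proof}[Proof of Corollary~\ref{coro:main}]
Fix $\epsilon$, and put $\theta=(1+\epsilon)/(1-\epsilon)$ and $m=\lceil c(\epsilon)\log n\rceil$. Take $n$ so large that~\eqref{eq:accuracy} holds and $m\le R_n-2$. Fix $S$, $\eta$ and $\tau:\partial B(S,R_n)\to[K]$ with $\eta\cup\tau$ feasible. If $\sigma:S\to[K]$ satisfies $\mu(\sigma\mid\eta\cup\tau)>0$, then $\eta\cup\sigma\cup\tau$ and all its restrictions are feasible. By~\eqref{eq:accuracy} and Theorem~\ref{theorem:main},
\[
\mu(\sigma\mid\eta\cup\tau)\le\theta\,\nu(\sigma,1,m\mid\eta\cup\tau)
=\theta\,\nu(\sigma,1,m\mid\eta)\le\theta^2\mu(\sigma\mid\eta).
\]
The inequality between the outer terms is trivial for the remaining $\sigma$. Two probability distributions with $p\le\theta^2q$ have total variation distance $\sum_\sigma(p(\sigma)-q(\sigma))_+\le\theta^2-1$. Applying this to $\tau_1$ and to $\tau_2$ gives $\rho_{R_n}(G_{n,\eta},S)\le2(\theta^2-1)$ for all $S$ and all feasible $\eta$. This bound tends to $0$ with $\epsilon$.
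\end{proof}

\section{A preliminary result}\label{section:prelim}

\begin{lemma}\label{lemma:factor}
Let $P_{\alpha\beta}$, $\alpha,\beta\in\{0,1\}$, be real polynomials in $z_0,\ldots,z_N$ with positive constant terms, and let $p_{\alpha\beta}(z)=P_{\alpha\beta}(z,\ldots,z)$. Suppose there are $r$ indices $j$ such that, when $z_j$ alone is set to $0$, the four polynomials take the form $P_{\alpha\beta}=X_\alpha Y_\beta$. Then $\log p_{11}-\log p_{01}$ and $\log p_{10}-\log p_{00}$ have the same Taylor coefficients at $0$ of all orders less than $r$.
\end{lemma}

\begin{proof}
The polynomial $P_{00}P_{11}-P_{01}P_{10}$ vanishes when any one of these $r$ variables is $0$, so each of its monomials contains all $r$ of them. Hence $z^r$ divides $D=p_{00}p_{11}-p_{01}p_{10}$, and the two functions differ by
\begin{equation}\label{eq:log}
\log\Bigl(1+\frac{D(z)}{p_{01}(z)p_{10}(z)}\Bigr)=O(z^r)
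\end{equation}
as $z\to0$.
\end{proof}

\section{Proof of Theorem~\ref{theorem:main}}\label{section:proof}

Put
\[
p_{00}=Z_\eta,\qquad p_{10}=Z_{\eta\cup\sigma},\qquad p_{01}=Z_{\eta\cup\tau},\qquad p_{11}=Z_{\eta\cup\sigma\cup\tau},
\]
so that the first index records the presence of $\sigma$ and the second that of $\tau$. By~\eqref{eq:nu}, it suffices to find polynomials $P_{\alpha\beta}$ as in Lemma~\ref{lemma:factor} with $r=R+1-\kappa$.

Give each node the height $h(u)=\min(d(u,S),R+1)$, and let $V_j$ be the layer of nodes of height $j$. Then $\sigma$ pins $V_0$, $\tau$ pins $V_R$, and the heights of adjacent nodes differ by at most one.

\subsubsection*{Type I interpolation}

Obtain $P_{\alpha\beta}$ from $p_{\alpha\beta}$ by replacing the factor $z$ of each node $u$ in~\eqref{eq:typeI} with $z_{h(u)}$. Let $j\in\{0,\ldots,R\}$ be such that neither $\sigma$ nor $\tau$ occupies a node of $V_j$. There are $R+1-\kappa$ such indices.

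All four pinnings occupy the same subset $W=I_\eta\cap V_j$ of this layer. In each of the four sums, setting $z_j=0$ therefore keeps exactly the terms with $I\cap V_j=W$. No edge jumps over $V_j$, so the parts of $I$ below and above $V_j$ are now chosen separately. The sum is thus $\lambda^{|W|}$ times a sum over the lower part times a sum over the upper part. The lower sum does not involve $\tau$, and the upper sum does not involve $\sigma$. Hence $P_{\alpha\beta}=X_\alpha Y_\beta$ at $z_j=0$.

\subsubsection*{Type II interpolation}

Obtain $P_{\alpha\beta}$ from $p_{\alpha\beta}$ by replacing $z$ in~\eqref{eq:typeII} with $z_j$ on the edges between $V_{j-1}$ and $V_j$, for $1\le j\le R$, and with $z_0$ on all other edges. Let $j$ be any of the $R$ indices $1,\ldots,R$.

Setting $z_j=0$ turns the factor of every edge between $\{h<j\}$ and $\{h\ge j\}$ into $1$, whatever the pinning. The sum over $\phi$ then splits into a sum over the colorings of $\{h<j\}$ times a sum over the colorings of $\{h\ge j\}$. Pinning a node affects only the weights of that node and of its incident edges. So the first sum does not involve $\tau$, and the second does not involve $\sigma$. Hence $P_{\alpha\beta}=X_\alpha Y_\beta$ at $z_j=0$, and the theorem is proved. \qed

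\subsubsection*{Sharpness}

The following examples are not needed for the proof. Let $G$ be the path $v_0,\ldots,v_R$ with $R\ge2$, let $S=\{v_0\}$, and let $\eta$ be empty. We check in each case that $D$ has a zero of order exactly $R+1-\kappa$ at the origin. By the left side of~\eqref{eq:log}, the identity~\eqref{eq:main} then fails for $m=R+1-\kappa$ and small $z\ne0$.

For Type I, put $x=\lambda z$. The polynomials $q_k$ of the unpinned $k$-node paths satisfy $q_{k+1}=q_k+xq_{k-1}$, with $q_{-1}=q_0=1$. Hence $C_k=q_{k+1}q_{k-1}-q_k^2$ satisfies $C_0=x$ and $C_k=-xC_{k-1}$. If both ends are pinned vacant, then $D=C_R=(-1)^Rx^{R+1}$. Switching $\sigma$ from vacant to occupied replaces $p_{1\beta}$ by $(p_{0\beta}-p_{1\beta})/z$, and so multiplies $D$ by $-1/z$. The same holds for $\tau$. This covers all three values of $\kappa$. Moreover, for $R=2$ and vacant ends, the identity as printed in~\cite{Gam}, with orders $1$ and $2$, would read $e^{-x}=e^{-x+3x^2/2}$.

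For Type II, take $K=2$, $a^u=(1,1)$ and the identity matrix on every edge, and pin both ends to color $1$. Summing first over the colors of the two ends gives
\[
(p_{\alpha\beta})=UM^{R-2}U^{\mathsf T},\qquad
U=\begin{pmatrix}2-z&2-z\\2-z&2-2z\end{pmatrix},\qquad
M=\begin{pmatrix}1&1-z\\1-z&1\end{pmatrix}.
\]
Since $\det M=-\det U=z(2-z)$, we obtain $D=z^R(2-z)^R$.

\end{document}
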